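# Optimal acceptance exponents for transdimensional jumps in the circular log-gas

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the dimension jumps in the discontinuous Hamilton Monte Carlo (DHMC) of Li, Luo and Luo [arXiv:2505.10108] can be improved for the log-gas on the circle at inverse temperature $\beta$. The results concern exact samplers in equilibrium with about $N$ particles. With uniform insertion, a jump is accepted with probability $N^{-\beta/8+o(1)}$. The best possible law for the new particle gives $N^{-(\beta-2)_+^2/(8\beta)+o(1)}$. If the deleted particle is also chosen according to the configuration, an explicit rule gives $N^{-(\beta-8)_+/8+o(1)}$, and its acceptance rate is bounded below for $\beta<8$. No sampler that adds or removes one particle at a time has a better exponent. For $\beta>8$, the obstruction survives general dimension matching: a non-vanishing acceptance rate requires jumps that alter at least $N^{\delta}$ particles, for some $\delta(\beta)>0$.

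## 1 Introduction

Simulations of open particle systems must change the number of particles, and their efficiency depends on how often this change is accepted. The classical tools are the birth and death moves [9] and, more generally, the reversible jump method [11]. Uniformly placed particles are often rejected, so one may look for a favorable location, as in cavity-biased insertion [20] or informed proposals [22]. Non-reversible jump methods also rely on good proposals [8].

Li, Luo and Luo [18] recently extended the DHMC of [21] to distributions of varying dimension. In their method, a new coordinate is drawn from a density chosen by the user, and the old coordinates are kept. A correction to the energy barrier then gives detailed balance. For the grand canonical ensemble, they insert at a uniform location and delete a uniformly chosen particle. They regard general dimension matching as poorly suited to this setting. There are thus three ways to try to improve the jump: a better insertion, a better deletion, and a displacement of the old particles.

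We are concerned with the gain that each of these can bring for a long-range interaction. One test system in [18] is a periodic gas with a cosine potential. That potential is the first term of
$$
-\log|1-e^{it}|=\sum_{n\ge1}\frac{\cos nt}{n},
$$
and we study the whole series. At fixed particle number, the resulting gas is the circular $\beta$-ensemble. We find the optimal acceptance exponent for each kind of single-particle jump at every $\beta>0$. With optimal insertion, polynomial decay begins at $\beta=2$. With optimal insertion and deletion, it begins at $\beta=8$. We then show that displacing $N^{o(1)}$ old particles, in any way, does not improve the last exponent.

General bounds on the jump rate that use only the model probabilities, such as the one in [12], are of order one here. The closest earlier results come from random matrix theory. The Boltzmann factor of a new particle is a power of the modulus of the characteristic polynomial. Freezing for such logarithmically correlated landscapes was predicted in [7], and convergence to multiplicative chaos in the subcritical phase was proved in [16]. For moments and the critical phase, see [1, 3, 17]. Our positive result for optimal insertion at $\beta<2$ also follows from [16], and the exponent for uniform insertion is a routine consequence of the moment formula in [13].

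At $\beta=2$, the ensembles with $N$ and $N+1$ points can be coupled so that one contains the other, by stochastic domination for determinantal processes [19, 10]. On the other hand, the local limit is number rigid for every $\beta$ [4]. To our knowledge, the optimal exponents, the threshold $\beta=8$ and the bound for jumps that move many particles are new.

The paper proceeds as follows. Section 2 recalls the DHMC and computes its acceptance rate. Section 3 states the results and proves the upper bounds for single-particle jumps. Section 4 constructs rules that attain these exponents. Section 5 treats jumps that move many particles, and Section 6 returns to the grand canonical ensemble.

## 2 A Brief Review of the Transdimensional DHMC

In this section, we recall the jump of [18] and allow a non-uniform choice of the deleted particle.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $\sigma$. The grand canonical ensemble with pair potential $\phi$ is proportional to
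$$
\frac1{N!}\exp\Big(\beta\mu N-\beta\sum_{i<j}\phi(x_i-x_j)\Big)\,dx_1\cdots dx_N .
$$
Let $\omega_N$ be the probability of having $N$ particles. We write $\pi_N$ for the conditional law and for its density with respect to $\sigma^{\otimes N}$, and $\mathbb E_N$ for its expectation. Configurations are viewed as finite sets, and $x+u$ and $y-v$ denote insertion and deletion. Put
$$
w(x,u)=\frac{\pi_{N+1}(x+u)}{\pi_N(x)} .
$$
By symmetry, for every $F\ge0$,
$$
\mathbb E_{N+1}\frac1{N+1}\sum_{v\in y}F(y-v,v)=\mathbb E_N\int F(x,u)\,w(x,u)\,\sigma(du). \tag{2.1}
$$

In the DHMC, $N$ is the integer part of a real index that carries a Laplace momentum and therefore moves at constant speed. The particles follow Hamilton's equations. Each time the index reaches an integer, a jump is proposed, and we call this a *trial*. If the kinetic energy of the index exceeds a barrier $\delta\mathcal H$, the jump is made and the barrier is subtracted from that energy. Otherwise the index is reflected.

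A *rule* is a pair $(Q,D)$. The new particle has position law $Q(x,u)\sigma(du)$ and a Maxwellian momentum. The particle $v\in y$ is proposed for deletion with probability $D(y,v)/|y|$. The barrier for inserting $u$ is given by
$$
\beta\,\delta\mathcal H=\log\frac{\omega_NQ(x,u)}{\omega_{N+1}D(x+u,u)\,w(x,u)}, \tag{2.2}
$$
and the reverse deletion has the opposite barrier. The method of [18] has $D=1$, and its experiments use $Q=1$.

In equilibrium, the kinetic energy of the index at a trial is $E/\beta$, where $E$ is a standard exponential variable independent of the configuration. By (2.1), insertion and deletion trials between $N$ and $N+1$ have the weights
$$
\tfrac12\omega_NQ\,e^{-E}\,dE\,d\pi_N\,d\sigma,\qquad \tfrac12\omega_{N+1}Dw\,e^{-E}\,dE\,d\pi_N\,d\sigma .
$$
The shift $E\mapsto E-\beta\,\delta\mathcal H$ carries the accepted part of the first measure onto the accepted part of the second. Hence the jump is balanced for every $D$, as it is in [18] for $D=1$. The fraction of trials that are accepted is
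$$
\mathrm{acc}=\sum_{N\ge0}\mathbb E_N\int\min\{\omega_NQ,\ \omega_{N+1}Dw\}\,d\sigma . \tag{2.3}
$$
The $N$th term lies between $\min(\omega_N,\omega_{N+1})$ and $\max(\omega_N,\omega_{N+1})$ times
$$
a_N(Q,D):=\mathbb E_N\int\min\{Q(x,u),\ D(x+u,u)\,w(x,u)\}\,\sigma(du). \tag{2.4}
$$

**Remark 2.1.** In [18], the new position and momentum may have a joint density that depends on the old momenta. This cannot increase the optimal rate. Indeed, moving the integration over the momenta inside the minimum bounds the rate by (2.3), with $Q$ the averaged density of the new position.

## 3 Acceptance Rates for the Circular Log-Gas

From now on,
$$
\phi(t)=\kappa-\log|1-e^{it}|,\qquad \kappa>0 .
$$
The constant $\kappa$ makes the grand canonical ensemble normalizable and does not affect $\pi_N$. Constants $c,C>0$ may depend on $\beta$, $\kappa$ and fixed exponents such as $p,s,\varepsilon$. They do not depend on $N$, $k$ or $\mu$.

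### 3.1 The main results

Consider the three quantities
$$
a_N^{\rm unif}=a_N(1,1),\qquad a_N^{\rm ins}=\sup_Qa_N(Q,1),\qquad a_N^{\rm all}=\sup\mathbb P(x\subset y),
$$
where the last supremum is over all couplings of $x\sim\pi_N$ and $y\sim\pi_{N+1}$.

A measure on pairs whose marginals are dominated by two probability laws can be completed to a coupling of those laws. By (2.1), this applies to the measure on pairs $(x,x+u)$ in (2.4). Hence $a_N(Q,D)\le a_N^{\rm all}$ for every rule. Define
$$
\gamma_{\rm unif}=\frac\beta8,\qquad \gamma_{\rm ins}=\frac{(\beta-2)_+^2}{8\beta},\qquad \gamma_{\rm all}=\frac{(\beta-8)_+}{8}.
$$

**Theorem 3.1.** *Let $\beta>0$ and $\varepsilon>0$. For each $\bullet\in\{\mathrm{unif},\mathrm{ins},\mathrm{all}\}$ and all $N\ge2$,*
$$
cN^{-\gamma_\bullet-\varepsilon}\le a_N^\bullet\le CN^{-\gamma_\bullet}.
$$
*Moreover, $a_N^{\rm ins}\ge c$ if $\beta<2$, and $a_N^{\rm all}\ge c$ if $\beta<8$. The supremum defining $a_N^{\rm ins}$ is attained by $Q\propto w$. Both lower bounds for $a_N^{\rm all}$ are achieved by the rule*
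$$
Q(x,u)\propto w(x,u)^{1/2},\qquad D(y,v)\propto w(y-v,v)^{-1/2}. \tag{3.1}
$$

The weights in (3.1) are the square-root informed weights of [22], normalized separately for insertion and deletion.

A general dimension matching, such as splitting one particle into two, also changes some old particles. We measure the size of such a jump by the symmetric difference $|x\triangle y|$.

**Theorem 3.2.** *For every $\beta>0$ and $\varepsilon>0$, there is $C$ with the following property. For all $N'>N\ge2$, all $k\ge1$ and every coupling of $x\sim\pi_N$ and $y\sim\pi_{N'}$,*
$$
\mathbb P(|x\triangle y|\le k)\le Ck^CN^{1-\beta/8+\varepsilon}.
$$
*In particular, for $\beta>8$ there is $\delta>0$ such that $\mathbb P(|x\triangle y|\le N^\delta)\le CN^{-\delta}$.*

### 3.2 The upper bounds in Theorem 3.1

Let
$$
\chi_x(z)=\prod_{v\in x}(1-ze^{-iv}),\qquad h_x(u)=|\chi_x(e^{iu})|,\qquad M_N(p)=\mathbb E_Nh_x(0)^p .
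$$
By rotation invariance, $w(x,u)=h_x(u)^\beta/M_N(\beta)$. For $p\ge0$, the formula of Keating and Snaith [13] reads
$$
M_N(p)=\prod_{j=0}^{N-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+p+\beta j/2)}{\Gamma(1+p/2+\beta j/2)^2}\asymp N^{p^2/(2\beta)}. \tag{3.2}
$$
The last estimate holds because the $j$th factor is $1+p^2/(2\beta j)+O(j^{-2})$.

Put $\rho=1-1/N$. Since $|1-\rho e^{it}|^2\ge\rho|1-e^{it}|^2$ and $\rho^{-N/2}\le2$, one has
$$
h_x(u)\le2|\chi_x(\rho e^{iu})|\qquad\text{whenever }|x|\le N. \tag{3.3}
$$
The function $|\chi_x|^p$ is subharmonic for $p>0$, and the Poisson kernel at radius $\rho$ is at most $2N$. We obtain the Nikolskii inequality
$$
\sup_uh_x(u)^p\le CN\int h_x^p\,d\sigma . \tag{3.4}
$$

*Proof of the upper bounds.*

**Step 1:** By (3.2),
$$
a_N^{\rm unif}\le\mathbb E_N\int w^{1/2}\,d\sigma=\frac{M_N(\beta/2)}{M_N(\beta)^{1/2}}\le CN^{-\beta/8}. \tag{3.5}
$$

**Step 2:** Let $Z(x)=\int w(x,u)\,\sigma(du)$. For every $Q$ we have $\int\min(Q,w)\,d\sigma\le\min(1,Z)$, with equality for $Q=w/Z$. Thus $a_N^{\rm ins}=\mathbb E_N\min(1,Z)$.

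The upper bound is trivial for $\beta\le2$. For $\beta>2$, take $q=\frac12+\frac1\beta<1$. By (3.4),
$$
Z^q\le\big(\sup_u w^q\big)^{1-q}\Big(\int w^q\,d\sigma\Big)^q\le CN^{1-q}\int w^q\,d\sigma .
$$
Consequently,
$$
a_N^{\rm ins}\le\mathbb E_NZ^q\le CN^{1-q+\beta(q^2-q)/2}=CN^{-(\beta-2)^2/(8\beta)}.
$$

**Step 3:** Suppose that $y=x+u$. If $w(x,u)\ge1$, then $\sup_vw(x,v)^{1/2}\ge1$. Otherwise $\sum_{v\in y}w(y-v,v)^{-1/2}\ge1$. The first event involves only $x$ and the second only $y$. For any coupling, Markov's inequality, (3.4) and (2.1) therefore give
$$
\mathbb P(x\subset y)\le(CN+N+1)\,\mathbb E_N\int w^{1/2}\,d\sigma\le CN^{1-\beta/8}.
$$
Together with $a_N^{\rm all}\le1$, this is the claimed bound. ∎

## 4 Rules That Attain the Exponents

In this section, we prove the lower bounds in Theorem 3.1. We tilt the law at the inserted point and estimate fractional moments. Such a change of measure is standard in multiplicative chaos (see [2]). Here we must also control the normalization of the deletion weights, which is a sum of negative powers of $|\chi_y'|$ over the zeros of $\chi_y$.

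### 4.1 Comparison with a Gaussian field

Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $|\alpha_j|^2\sim\mathrm{Beta}(1,\beta(j+1)/2)$. Let $\eta$ be independent of them and uniform on the unit circle. Starting from $\varphi_0=0$ and $B_0(z)=z$, define
$$
\varphi_{j+1}=\varphi_j+\log(1-\alpha_jB_j),\qquad B_{j+1}=z\,\frac{B_j-\bar\alpha_j}{1-\alpha_jB_j}. \tag{4.1}
$$
These functions are analytic near the closed unit disc, and $|B_j(z)|\le|z|$ on it. We use two known facts, both recalled in [16, Section 1].

1. ([14, 15]) There is $x\sim\pi_n$ on this probability space with $\chi_x=e^{\varphi_{n-1}}(1-\eta B_{n-1})$.
2. ([5, Section 3]) For $|z|<1$, one has $\varphi_j(z)=\mathbb E[\varphi(z)\mid\alpha_0,\dots,\alpha_{j-1}]$. Here $\varphi(z)=\sum_{l\ge1}\sqrt{2/(\beta l)}\,\mathcal N_lz^l$, with independent standard complex Gaussians $\mathcal N_l$.

By the second fact and Jensen's inequality, for real $\lambda_l$ and $|z_l|<1$,
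$$
\mathbb E\exp\Big(\sum_l\lambda_l\operatorname{Re}\varphi_j(z_l)\Big)\le\prod_{l,l'}|1-z_l\bar z_{l'}|^{-\lambda_l\lambda_{l'}/(2\beta)}. \tag{4.2}
$$

Let $\mathcal R=\{2^j/N:j\ge0,\ 2^j\le N\}$. We partition $\mathbb T$ into the sets $I_r=\{r/2<|v|\le r\}$, $r\in\mathcal R$, dropping the lower constraint for the smallest $r$ and the upper constraint for the largest. Then $\sigma(I_r)\le Cr$. For $x\sim\pi_n$ realized as above, put
$$
R_r=\exp\operatorname{Re}\varphi_{n-1}(1-r),\qquad \widetilde R_r=|\chi_x(1-r)| .
$$

**Lemma 4.1.** *Let $n\in\{N-1,N\}$, $r\in\mathcal R$, $v\in I_r$ and $p_1,p_2\ge0$. For every real $\lambda$,*
$$
\mathbb E\big[h_x(0)^{p_1}h_x(v)^{p_2}R_r^\lambda\big]\le C(Nr)^{(p_1^2+p_2^2)/(2\beta)}\,r^{-(p_1+p_2+\lambda)^2/(2\beta)}.
$$
*If $\lambda>-1$, the same bound holds with $\widetilde R_r$ in place of $R_r$.*

*Proof.* By (3.3), $h_x(u)\le4\exp\operatorname{Re}\varphi_{n-1}(\rho e^{iu})$. Apply (4.2) at $z_1=\rho$, $z_2=\rho e^{iv}$ and $z_3=1-r$. The quantities $1-|z_1|^2$ and $1-|z_2|^2$ are of order $1/N$, and every other $|1-z_l\bar z_{l'}|$ is of order $r$. This proves the first bound.

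The upper bound just used for $h_x$ does not involve $\eta$, and $\widetilde R_r=R_r|1-\eta B_{n-1}(1-r)|$. For $\lambda>-1$, the average of $|1-\eta b|^\lambda$ over $\eta$ is bounded uniformly in $|b|\le1$. Integrating over $\eta$ first gives the second bound. ∎

### 4.2 The normalizing sums

Fix $p\in[\beta/2,\beta]$ and set $\theta=p^2/(2\beta)$. Define
$$
g(x,u)=\frac{h_x(u)^p}{M_N(p)},\qquad Z^+(x)=\int g(x,v)\,\sigma(dv),\qquad Z^-(y)=\frac1{N+1}\sum_{v\in y}\frac gw(y-v,v).
$$
Let $\widehat{\mathbb E}$ be the expectation under the probability measure $g\,d\pi_N\,d\sigma$, with $y=x+u$.

**Lemma 4.2.** *Let $0<s<1/(1+p)$ and $\Sigma_N=\sum_{r\in\mathcal R}r^{s(1-\theta/(1-s))}$. Then*
$$
\widehat{\mathbb E}\,g^s\le CN^{s(1+s)\theta},\qquad \widehat{\mathbb E}\,(g/w)^s\le CN^{s(1+s)(\beta-p)^2/(2\beta)},\qquad \widehat{\mathbb E}\,(Z^+)^s\le C\Sigma_N .
$$
*If $p=\beta/2$, then also $\widehat{\mathbb E}\,(Z^-)^s\le C\Sigma_N$.*

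*Proof.* By rotation invariance, we may take $u=0$ and tilt the probability space of Section 4.1 by $g(x,0)$. Put $t=s/(1-s)$, so that $pt<1$.

**Step 1:** The first two expectations equal
$$
\frac{M_N((1+s)p)}{M_N(p)^{1+s}}\qquad\text{and}\qquad\frac{M_N(p-s(\beta-p))\,M_N(\beta)^s}{M_N(p)^{1+s}} .
$$
Their bounds follow from (3.2).

**Step 2:** Let $Z_r^+$ be the part of $Z^+$ coming from $I_r$. Lemma 4.1 gives
$$
\widehat{\mathbb E}[Z_r^+R_r^{-p}]\le CrN^{-2\theta}(Nr)^{2\theta}r^{-\theta}=Cr^{1+\theta},\qquad \widehat{\mathbb E}R_r^{pt}\le Cr^{-\theta(2t+t^2)} .
$$
By Hölder's inequality,
$$
\widehat{\mathbb E}(Z_r^+)^s\le\big(\widehat{\mathbb E}[Z_r^+R_r^{-p}]\big)^s\big(\widehat{\mathbb E}R_r^{pt}\big)^{1-s}\le Cr^{s(1-\theta(1+t))}.
$$
Since $1+t=1/(1-s)$ and the $s$th power is subadditive, summing over $r$ proves the third bound.

**Step 3:** Let $p=\beta/2$, so that $\theta=\beta/8$ and $p=4\theta$. By Step 1, the term $v=0$ of $Z^-$ has $s$th moment at most $CN^{s((1+s)\theta-1)}$. This is bounded by a constant times the term $r=1/N$ of $\Sigma_N$. The other terms are grouped into
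$$
Z_r^-=\frac{M_N(\beta)}{(N+1)M_N(p)}\sum_{v\in x\cap I_r}h_{x-v}(v)^{-p}\,|1-e^{iv}|^{-p}.
$$
Apply (2.1) with $N-1$ in place of $N$, writing $x=x'+v$. The factor $|1-e^{iv}|^{-p}$ cancels against the corresponding factor of $h_x(0)^p$. The weight $h_{x'}(v)^\beta$ turns the exponent $-p$ into $p$. Hence
$$
\begin{aligned}
\widehat{\mathbb E}[Z_r^-\widetilde R_r^{\,p}]={}&\frac{N\,M_N(\beta)}{(N+1)M_{N-1}(\beta)M_N(p)^2}\\
&\times\int_{I_r}\mathbb E_{N-1}\big[h_{x'}(0)^ph_{x'}(v)^p|\chi_{x'}(1-r)|^p\big]\,|1-(1-r)e^{-iv}|^p\,\sigma(dv).
\end{aligned}
$$
The last factor in the integrand is at most $Cr^p$. Using Lemma 4.1 twice, the second time with $\lambda=-pt>-1$, we get
$$
\widehat{\mathbb E}[Z_r^-\widetilde R_r^{\,p}]\le Cr^{1+p}N^{-2\theta}(Nr)^{2\theta}r^{-9\theta}=Cr^{1-3\theta},\qquad \widehat{\mathbb E}\widetilde R_r^{-pt}\le Cr^{\theta(2t-t^2)}.
$$
Hölder's inequality now gives
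$$
\widehat{\mathbb E}(Z_r^-)^s\le Cr^{s(1-3\theta)+s\theta(2-t)}=Cr^{s(1-\theta(1+t))}.
$$
Summing over $r$ finishes the proof. ∎

### 4.3 The lower bounds in Theorem 3.1

*Proof.* Take $Q=g/Z^+$ and $D=g/(wZ^-)$. From (2.4),
$$
a_N(1,1)=\widehat{\mathbb E}\frac1{\max(g,g/w)},\quad a_N(Q,1)=\widehat{\mathbb E}\frac1{\max(Z^+,g/w)},\quad a_N(Q,D)=\widehat{\mathbb E}\frac1{\max(Z^+,Z^-)}.
$$
For positive variables $X,Y$, Jensen's inequality gives
$$
\widehat{\mathbb E}\frac1{\max(X,Y)}\ge\big(\widehat{\mathbb E}X^s+\widehat{\mathbb E}Y^s\big)^{-1/s}.
$$
If $\theta<1$, then $\Sigma_N\le C$ for small $s$. If $\theta\ge1$, then $\Sigma_N^{1/s}\le CN^{\theta/(1-s)-1}$. We apply Lemma 4.2 with $s$ small and the following choices of $p$.

- For $a_N^{\rm unif}$, take $p=\beta/2$. The lower bound is $cN^{-(1+s)\beta/8}$.
- For $a_N^{\rm ins}$ with $\beta<2$, take $p=\beta$. Then $g=w$ and $\theta=\beta/2<1$, so the lower bound is a constant.
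- For $a_N^{\rm ins}$ with $\beta\ge2$, take $p=1+\beta/2$. Then $\theta-1=(\beta-p)^2/(2\beta)=\gamma_{\rm ins}$, and the lower bound is $cN^{-\gamma_{\rm ins}-\varepsilon}$.
- For $a_N^{\rm all}$, take $p=\beta/2$, which gives the rule (3.1) and $\theta=\beta/8$. The lower bound is a constant for $\beta<8$, and $cN^{1-\beta/8-\varepsilon}$ for $\beta\ge8$. ∎

## 5 Jumps That Move Many Particles

In this section, we prove Theorem 3.2. A union bound over the positions of all altered particles would cost about $N^k$. We show instead that about $N$ test functions detect every small modification that changes the particle number. The comparison of a logarithmic energy with an entropy is in the spirit of [6].

For a real function $f$ on $\mathbb T$, let
$$
\hat f(l)=\int f(t)e^{-ilt}\,\sigma(dt),\qquad \mathcal E(f)=4\sum_{l\ge1}l\,|\hat f(l)|^2,\qquad \Lambda_x(f)=\sum_{v\in x}f(v)-|x|\int f\,d\sigma .
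$$
We write $\mathrm{TV}$ for the total variation of a function. The main ingredient is the following deterministic statement.

**Lemma 5.1.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for all integers $J,k\ge1$, there is a family $\mathcal F$ of at most $C2^{(1+\varepsilon)J}$ Lipschitz functions with the following properties.*

*(i) Every $f\in\mathcal F$ satisfies*
$$
\mathcal E(f)\le(1+\varepsilon)J\log2+C,\qquad \|f\|_1\le C/k,\qquad \|f'\|_1\le CJ,\qquad \mathrm{TV}(f')\le C2^J .
$$

*(ii) If $\nu$ is a sum of at most $k$ signed unit masses on $\mathbb T$ and $\nu(\mathbb T)\neq0$, then some $f\in\mathcal F$ satisfies*
$$
\nu(f)\ge(1-\varepsilon)J\log2-C\log(2k).
$$

The proof is given in Appendix A. We also need a tail bound for these test functions.

**Lemma 5.2.** *Fix $\varepsilon\in(0,1)$ and $q\ge2$. Let $N$ be sufficiently large, $N\le n\le2N$ and $x\sim\pi_n$. Suppose that $f$ is Lipschitz, $\|f'\|_1\le N^{\varepsilon/8}$ and $\mathrm{TV}(f')\le N^{1-3\varepsilon/4}$. Then, for either sign and all real $t$,*
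$$
\mathbb P(\pm\Lambda_x(f)\ge t+1)\le\exp\Big(-\frac{\beta t}2+\frac{\beta\,\mathcal E(f)}8\Big)+CN^{-q\varepsilon/8}.
$$

*Proof.*

**Step 1:** The function $u\mapsto\operatorname{Im}\log(1-e^{i(u-v)})$ has distributional derivative $\frac12-\pi\delta_v$. Integration by parts and the factorization of $\chi_x$ give
$$
\Lambda_x(f)=L+2\int f'G\,d\sigma,
$$
where
$$
L=2\int f'(u)\operatorname{Im}\varphi_{n-1}(e^{iu})\,\sigma(du),\qquad G(u)=\operatorname{Im}\log(1-\eta B_{n-1}(e^{iu})).
$$
On any circle of radius less than one, the analogue of $L$ for $\varphi$ is a centered Gaussian with variance at most $\mathcal E(f)/\beta$. By Jensen's inequality on that circle and Fatou's lemma as the radius tends to one,
$$
\mathbb Ee^{\lambda L}\le e^{\lambda^2\mathcal E(f)/(2\beta)} .
$$
Taking $\lambda=\pm\beta/2$ bounds $\mathbb P(\pm L\ge t)$ by the first term in the lemma.

**Step 2:** Let $r=N^{-1+\varepsilon/2}$ and $|z|=1-r$. The recursion (4.1) can be written as
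$$
B_{j+1}=z\big[(1-|\alpha_j|^2)B_j+\zeta_j\big],\qquad \zeta_j=-\bar\alpha_j+\frac{(1-|\alpha_j|^2)\alpha_jB_j^2}{1-\alpha_jB_j}.
$$
Conditionally on all the moduli $|\alpha_j|$, the $\zeta_j$ are martingale differences with $|\zeta_j|\le3|\alpha_j|$. Also $\|\alpha_j\|_{L^q}^2\le C/(j+1)$. Solving the linear recursion and applying the Burkholder and Minkowski inequalities, we obtain
$$
\|B_{n-1}(z)\|_{L^q}\le|z|^n+C\Big(\sum_{j=0}^{n-2}\frac{|z|^{2(n-1-j)}}{j+1}\Big)^{1/2}\le CN^{-\varepsilon/4}. \tag{5.1}
$$
In the last inequality, the terms with $j+1>n/2$ sum to at most $C/(nr)$, and the others to at most $e^{-nr}(1+\log n)$.

**Step 3:** Let $P$ be convolution with the Poisson kernel at radius $1-r$. We have $|G|\le\pi/2$, and $PG(u)=\operatorname{Im}\log(1-\eta B_{n-1}((1-r)e^{iu}))$. In particular,
$$
|PG(u)|\le\tfrac\pi2\,|B_{n-1}((1-r)e^{iu})| .
$$
Write
$$
\int f'G\,d\sigma=\int(f'-Pf')\,G\,d\sigma+\int f'\,PG\,d\sigma .
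$$
The first absolute moment of the kernel is $O(r\log(1/r))$. Hence the first integral is at most $C\,\mathrm{TV}(f')\,r\log(1/r)=o(1)$ in modulus. By (5.1) and Minkowski's inequality, the second has $L^q$ norm at most $CN^{-\varepsilon/8}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2.* By enlarging $C$, we may assume that $N$ is large and $k\le N$. We may also assume that $N'\le N+k$, since otherwise the event is empty.

Take $\varepsilon<1/2$ and apply Lemma 5.1 with $J=\lfloor(1-\varepsilon)\log_2N\rfloor$. Then $|\mathcal F|\le CN$. Every $f\in\mathcal F$ has $\mathcal E(f)\le\log N+C$ and satisfies the assumptions of Lemma 5.2.

On the event $|x\triangle y|\le k$, take $\nu=\sum_{v\in y}\delta_v-\sum_{v\in x}\delta_v$. For some $f\in\mathcal F$,
$$
\Lambda_y(f)-\Lambda_x(f)=\nu(f)-(N'-N)\int f\,d\sigma\ge(1-2\varepsilon)\log N-C\log(2k)=:2(t+1).
$$
Thus $\Lambda_y(f)\ge t+1$ or $-\Lambda_x(f)\ge t+1$. Each of these events involves only one marginal of the coupling. Lemma 5.2 and a union bound give
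$$
\mathbb P(|x\triangle y|\le k)\le CN\big(k^CN^{-\beta(1-2\varepsilon)/4+\beta/8}+N^{-q\varepsilon/8}\big).
$$
With $q=\max(2,\beta/\varepsilon)$, this is at most $Ck^CN^{1-\beta/8+\beta\varepsilon/2}$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 6 The Grand Canonical Ensemble and Discussion

We now fix $\beta$ and $\kappa$ and let $\mu\to\infty$. Let $N_*$ be a most probable particle number.

**Corollary 6.1.** *We have $N_*\sim\mu/\kappa$, and the following statements hold.*

*(i) For the exact DHMC in equilibrium, with any masses and evolution times, the acceptance rate of the uniform rule is $N_*^{-\gamma_{\rm unif}+o(1)}$. Its supremum over all laws of the new particle, with uniform deletion, is $N_*^{-\gamma_{\rm ins}+o(1)}$. Its supremum over all rules is $N_*^{-\gamma_{\rm all}+o(1)}$. For $\beta<8$, the rate of the rule (3.1) is bounded below.*

*(ii) Let $X$ and $X'$ both have the grand canonical law, and suppose that $|X\triangle X'|\le k$ whenever $|X|\ne|X'|$. Then, for every $\varepsilon>0$,*
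$$
\mathbb P(|X|\neq|X'|)\le Ck^CN_*^{1-\beta/8+\varepsilon}.
$$

*Proof.* One has
$$
\frac{\omega_{N+1}}{\omega_N}=\frac{2\pi M_N(\beta)}{N+1}\,e^{\beta(\mu-\kappa N)}.
$$
By (3.2), the increments in $N$ of the logarithm of this ratio tend to $-\beta\kappa$. These increments do not depend on $\mu$. It follows that $N_*\sim\mu/\kappa$, and that for large $\mu$,
$$
\omega_N\le Ce^{-c|N-N_*|},\qquad \min(\omega_{N_*},\omega_{N_*+1})\ge c .
$$
Part (i) now follows from (2.3), Remark 2.1 and Theorem 3.1.

For (ii), we may assume that $1-\beta/8+\varepsilon<0$. Particle numbers below $N_*/2$ have exponentially small probability. For the other pairs $N\ne N'$, restrict the law of $(X,X')$ to $\{|X|=N,\ |X'|=N'\}$ and divide it by $\omega_N+\omega_{N'}$. The result can be completed to a coupling of $\pi_N$ and $\pi_{N'}$, so Theorem 3.2 bounds its mass. Summing over $0<|N-N'|\le k$ costs a factor of at most $4k$. ∎

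The table lists the exponents at several temperatures.

| $\beta$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Uniform insertion and deletion | $1/8$ | $1/4$ | $1/2$ | $1$ | $2$ |
| Best insertion, uniform deletion | $0$ | $0$ | $1/8$ | $9/16$ | $49/32$ |
| Best jump altering $N^{o(1)}$ particles | $0$ | $0$ | $0$ | $0$ | $1$ |

We end with some comments.

(a) Part (ii) applies to two consecutive states of any exact sampler in equilibrium, whether or not it is reversible or Markovian. The probability that the particle number changes during $K$ trials is at most $K$ times the acceptance rate. Since two values of $N$ have probability bounded below, the reciprocals of our upper bounds are lower bounds, up to constants, on the number of trials needed to decorrelate $N$.

(b) Uniform deletion is natural because the particles are exchangeable. For $2<\beta<8$, however, it costs a power of $N$ that no choice of the new particle can recover. The rule (3.1) removes this loss in acceptance. We have not counted the work needed to evaluate its weights.

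(c) For $\beta>8$ and large $N$, the law $\pi_N$ is not stochastically dominated by $\pi_{N+1}$ under inclusion, in contrast with the case $\beta=2$.

(d) For $a_N^{\rm ins}$ at $\beta=2$ and $a_N^{\rm all}$ at $\beta=8$, we have shown only that the exponent is zero. The power of $k$ in Theorem 3.2 has not been optimized. Our bounds do not cover biased discretizations, or gradual insertion through intermediate states that have a different law.

## Appendix A: Proof of Lemma 5.1

We follow a jump of the distribution function of $\nu$ from coarse to fine scales. At each stage, we either collect a test function or discard a definite fraction of the remaining masses. Fix a large integer $m$, to be chosen in terms of $\varepsilon$. Below, $C_0$ denotes absolute constants.

**Step 1: Nodes.** Let $S:\mathbb R\to\mathbb Z$ be a distribution function of the periodic extension of $\nu$. Put $\ell_j=2\pi2^{-j}$. The points of $\ell_j\mathbb Z$ are the *nodes* of level $j$, and the intervals between them are its *cells*. A node $v$ of level $j\ge2$ has the window, tent function and load
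$$
W_v=(v-\ell_j,v+\ell_j),\qquad T_v(t)=(1-|t-v|/\ell_j)_+,\qquad n(v)=|\nu|(W_v).
$$
Its *descendants* at depth $i\ge0$ are the nodes of level $j+i$ in $W_v$. Their windows are contained in $W_v$.

Let $S_j$ equal $\lfloor\bar S+\frac12\rfloor$ on each cell of level $j$, where $\bar S$ is the mean of $S$ on that cell. A node of level $j$ is *active* if $S_j$ jumps there. We use three observations.

1. The number $\nu(T_v)$ is the difference of the means of $S$ on the two cells next to $v$. Hence the jump of $S_j$ at $v$ has modulus at most $|\nu(T_v)|+1$, and $v$ is active if $|\nu(T_v)|\ge1$. Every active node has $n(v)\ge1$.
2. Every level has an active node, since $S_j(t+2\pi)-S_j(t)=\nu(\mathbb T)\ne0$.
3. The value of $S_j$ on a cell lies between the two values of $S_{j+1}$ on that cell. Hence an active node has active descendants at every depth.

**Step 2: The descent.** Start at an active node of level $j_0=\lceil\log_2k\rceil+2$. From an active node $v$ of level $j$, use the first applicable case below.

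**Case 1:** Some descendant $v'$, at a depth $i\ge0$, has $|\nu(T_{v'})|\ge m2^{i/4}$.

Then $i\le4\log_2k$. Collect the function $f_v=\pm T_{v'}$ with $\nu(f_v)>0$, and move to an active descendant of $v'$ at depth $m$. We advance $i+m$ levels, and for $m\ge6$,
$$
\nu(f_v)\ge m2^{i/4}\ge i+m .
$$

**Case 2:** At some depth $i\ge4m$, there are at least $2\cdot2^{(i-4m)/2}$ active descendants with disjoint windows.

Move to the one of smallest load, say $v'$, and collect nothing. Then $\log_2(n(v)/n(v'))\ge1+(i-4m)/2$. Therefore
$$
i\le4m\log_2\frac{n(v)}{n(v')},\qquad i\le4m+2\log_2k . \tag{A.1}
$$

**Case 3:** Neither of the previous cases applies.

Move to an active descendant $v'$ at depth $m$. Let $v_*$ be an active descendant of $v'$ at depth $3m$. We show that $S$ is close on $W_v$ to a single step at $v_*$.

Since Case 2 fails, $v$ has at most $4\cdot2^{(i-4m)/2}$ active descendants at each depth $i\ge4m$. At depth $4m$, these consist of $v_*$ and possibly one adjacent node. Since Case 1 fails, all jumps at depth $i$ have modulus at most $2m2^{i/4}$. By observation 3 and the local $L^1$ convergence $S_j\to S$,
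$$
\int_{W_v}|S-S_{j+4m}|\,dt\le\sum_{i>4m}4\cdot2^{(i-4m)/2}\cdot2m2^{i/4}\cdot\ell_{j+i}\le C_0m2^{-3m}\ell_j .
$$
Moving the possible second jump to $v_*$ changes $S_{j+4m}$ by at most $2m2^{-3m}\ell_j$ in $L^1$. Thus there are integers $a,b$ such that $S_*=a+b\mathbf 1_{\{t>v_*\}}$ satisfies
$$
\int_{W_v}|S-S_*|\,dt\le\delta_m\ell_j,\qquad \delta_m=C_0m2^{-3m}. \tag{A.2}
$$
For a Lipschitz function $F$ that vanishes outside $W_v$, integration by parts then gives
$$
|\nu(F)-bF(v_*)|\le\delta_m\ell_j\|F'\|_\infty . \tag{A.3}
$$

Let $\tau\ell_j$ be the distance from $v_*$ to the boundary of $W_v$. The means of $S_*$ on the two cells next to $v$ differ by $|b|\tau$, and one of them is an integer. As $v$ is active, (A.2) forces $|b|\tau\ge1/4$ for large $m$. In particular, $b\ne0$.

Choose $i\ge0$ with $\tau/2<2^{-i}\le\tau$, so that $2^i\le8|b|$. The node of level $j+i$ nearest to $v_*$ is a descendant of $v$, and its tent function is at least $1/2$ at $v_*$. By (A.3) and the failure of Case 1,
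$$
\frac{|b|}4\le\frac{|b|}2-2^i\delta_m\le m2^{i/4}\le2m|b|^{1/4}.
$$
Hence $|b|\le16m^{4/3}$, and so $\tau\ge2/m^2$ for large $m$.

Put $r_-=2^{-m}\ell_j$ and $r_+=\ell_j/m^2$, and collect
$$
f_v(t)=\operatorname{sign}(b)\,\log\frac{\max(|t-v'|,r_+)}{\max(|t-v'|,r_-)} . \tag{A.4}
$$
Since $|v_*-v'|<r_-$, this function vanishes outside $W_v$ and has modulus $\log(r_+/r_-)$ at $v_*$. We have advanced $m$ levels, and (A.3) gives
$$
\nu(f_v)\ge m\log2-2\log m-1 .
$$

**Step 3: The total gain.** Each stage advances at least $m$ and at most $d_*=4m+4\log_2k$ levels. Continue as long as the current level is at most $J-d_*$, and let $f$ be the sum of the collected functions. If no stage is performed, set $f=0$.

The loads do not increase and stay between $1$ and $k$. By (A.1), the stages of Case 2 use at most $4m\log_2k$ levels in total. For large $m$, every other stage contributes at least $(1-\varepsilon)\log2$ per level to $\nu(f)$. Therefore
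$$
\nu(f)\ge(1-\varepsilon)(\log2)\,(J-d_*-j_0-4m\log_2k),
$$
which proves (ii).

**Step 4: Counting.** Let $\mathcal F$ be the set of all functions obtained in this way. If no stage is performed, then $\mathcal F=\{0\}$. Otherwise there are $2^{j_0}$ possible starting nodes on $\mathbb T$ and at most $J/m$ stages.

The visited levels meet each block of $m$ consecutive integers at most once. They can thus be chosen in at most $(m+1)^{J/m+1}$ ways. A stage that advances $d$ levels is determined by its case and sign, by the next node, and in Case 1 by the node $v'$. These have at most $5$, $2^{d+1}$ and $2$ choices respectively. Hence, for large $m$,
$$
|\mathcal F|\le2^J\big(20(m+1)\big)^{J/m+1}\le C2^{(1+\varepsilon)J}.
$$

**Step 5: Norms.** A function collected between levels $j$ and $j+d$ satisfies
$$
\|f_v\|_1\le C_0\ell_j,\qquad \|f_v'\|_1\le C_0d,\qquad \mathrm{TV}(f_v')\le C_02^{j+d}.
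$$
Summing over the stages gives the last three bounds in (i).

It remains to estimate the energy. Let $\psi(t)=\min(t,1/t)$. A tent function of half-width $\ell$ satisfies $2l|\hat T(l)|\le C_0\psi(l\ell)$. For the function (A.4),
$$
2l\,|\hat f_v(l)|=\frac2\pi\Big|\int_{lr_-}^{lr_+}\frac{\sin t}t\,dt\Big|\le\mathbf 1_{\{1/r_+<l\le1/r_-\}}+C_0\psi(lr_+)+C_0\psi(lr_-).
$$
The frequency ranges in these indicators are disjoint for different stages and lie below $2^J$. Thus
$$
2l\,|\hat f(l)|\le\mathbf 1_{\{l\le2^J\}}+C_0\Psi(l),\qquad \Psi(l)=\sum_r\psi(lr),
$$
where $r$ runs over the scales $\ell,r_-,r_+$ of the collected functions. There are at most $2J/m$ such scales, and a bounded number in each dyadic range. Consequently $\Psi\le C_0$ and $\sum_l\Psi(l)/l\le C_0J/m$. We conclude that
$$
\mathcal E(f)=\sum_{l\ge1}\frac{(2l|\hat f(l)|)^2}{l}\le J\log2+1+C_0\frac Jm .
$$
Choosing $m$ large proves (i). ∎
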